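# Inferring heterogeneous priors in routing games with one public signalling scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** A traffic information system (TIS) sends public signals about the state of a network and observes the resulting Wardrop equilibria. Verbree and Cherukuri proved that if all users share a prior over $m$ states, and two states have different equilibria, then some scheme with $m$ signals, tuned to that prior, reveals it. They left open whether even two unknown priors can be inferred. Under the same hypothesis, we show that one explicit scheme, which has countably many signals and depends only on $m$, identifies any number of unknown priors and the fractions of users holding them. For piecewise polynomial costs it identifies every distribution of priors. For such costs, a population of $K$ groups is determined locally by $Km$ signals and globally by finitely many. For affine costs, we construct a scheme with $O(Km\log(1/\epsilon))$ signals that identifies all $K$-group populations whose priors are at least $\epsilon$. We prove matching lower bounds for both counts.

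*Index terms:* Bayesian persuasion; heterogeneous priors; identifiability; routing games.

## I. Introduction

The effect of a traffic announcement depends on what drivers believed before they heard it. A traffic information system (TIS) that uses Bayesian persuasion [2] to reduce congestion therefore needs to know these prior beliefs. It cannot observe them, but it can observe the flow that follows each of its signals.

Verbree and Cherukuri [1] showed that these observations suffice when all users hold the same prior. Their main result [1, Proposition III.12] assumes that two of the $m$ states have different equilibria. It states that for every prior $q$ there is a scheme with $m$ signals that identifies $q$. The scheme depends on the costs and on $q$ itself, so it has to be found by an adaptive search.

For a population split among several priors, [1, Section IV-A] covers two situations: all priors are known, or a single prior is the only unknown. The case of two unknown priors is left open there, even for known group sizes, and multiple priors are named as the main direction for further work. We solve this problem in the model of [1], with a scheme that depends on neither the population nor the network.

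*Literature review:* Griesbach et al. [3] study optimal public signals in congestion games with a known prior. Li and Lin [4], [5] give regret bounds for a designer who learns the prior of a receiver. Like [1], they recover one prior from the odds between pairs of states. Example II.3 shows that such odds do not determine a population. Hu and Ferguson [6] design route recommendations that are robust to heterogeneous beliefs, without inferring those beliefs. Chambers et al. [7] ask when a distribution of priors is determined by event-by-event distributions of beliefs. Our TIS observes no beliefs, and one aggregate number per signal will be enough.

Several of our tools come from other areas. Fourier methods for identifying location mixtures go back to [8], [9], and they apply directly to two links and two states. In general, however, the flow is not a distribution function of the log-odds, and our main task is to show that it can still be deconvolved. The principle that $2r+1$ generic experiments identify $r$ parameters is due to Sontag [10]; see [11], [12] for recent forms. Applying it requires a property such as analyticity, which equilibrium flows lack because the set of used paths changes with the belief. We adapt it in Section IV-B.

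*Setup and contributions:* We keep the routing model, the population model and the hypothesis of [1]. Our results are as follows.

1. One scheme identifies every population with finitely many priors, for all continuous and strictly increasing costs. The priors, the fractions and the number of groups may all be unknown. It also identifies every distribution of priors that satisfies a tail condition. For regular costs the tail condition is unnecessary (Theorem III.4).
2. For regular costs and $K$ groups, $Km$ signals suffice for local identification, and finitely many suffice for global identification (Theorem IV.1).
3. For affine costs, one scheme with at most $2K(m+1)\lceil 2\log(1/\epsilon)/w\rceil$ signals identifies all populations with at most $K$ priors, each bounded below by $\epsilon$. Here $w>0$ depends only on the game (Theorem IV.4).
4. In the worst case, the count $Km$ is exact and the count in item 3 has the optimal order (Proposition IV.5).

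These three theorems use the flow on a single edge only.

*Organization:* Section II sets up the problem. Section III constructs the universal scheme. Section IV treats finite schemes and lower bounds, and Section V concludes.

**Notation:** We write $[m]=\{1,\dots,m\}$, $d=m-1$ and $\Omega=\mathbb R^m_{\ge0}\setminus\{0\}$. The probability simplex in $\mathbb R^m$ is $\Delta$, its relative interior is $\Delta^\circ$, and its vertices are $\mathbf e_1,\dots,\mathbf e_m$. The entrywise product is $\odot$. A hat denotes the Fourier transform. A finite signed measure $\nu$ has an *exponential moment* if $\int\exp(\alpha\|t\|)\,d|\nu|(t)<\infty$ for some $\alpha>0$.

## II. Model and problem statement

One unit of traffic travels from an origin to a destination in a directed graph with edge set $\mathcal E$ and path set $\mathcal P$. The feasible edge flows form the polytope $X\subset[0,1]^{\mathcal E}$, the convex hull of the incidence vectors of the paths. There are $m\ge2$ states $\theta_1,\dots,\theta_m$. In state $\theta_s$, edge $e$ has a known cost $C_e^{\theta_s}:[0,1]\to\mathbb R_{\ge0}$, which is continuous and strictly increasing.

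For $\varphi\in\Omega$, put $C_e^\varphi=\sum_s\varphi_sC_e^{\theta_s}$. A $\varphi$-based Wardrop equilibrium ($\varphi$-WE) is a path flow that uses only cheapest paths under these costs. All $\varphi$-WE have the same edge flow $x(\varphi)$ [13]. It is the unique minimizer over $X$ of

$$\sum_{e\in\mathcal E}\int_0^{x_e}C_e^\varphi(t)\,dt, \tag{1}$$

or equivalently the unique $x\in X$ with

$$\sum_{e\in\mathcal E}C_e^\varphi(x_e)(y_e-x_e)\ge0\qquad\text{for all }y\in X. \tag{2}$$

The map $x$ is invariant under positive scaling of $\varphi$, and it is continuous [1, Lemma III.2]. Throughout, we assume the hypothesis of [1]:

$$x(\mathbf e_1)\ne x(\mathbf e_2). \tag{3}$$

Up to relabelling the states, (3) is necessary for learning anything. Indeed, if all the flows $x(\mathbf e_s)$ coincide, then that flow minimizes (1) for every $\varphi$. We fix an edge on which the two flows in (3) differ, and write $h(\varphi)$ for the component of $x(\varphi)$ on that edge.

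A *signalling scheme* $\Phi$ is a finite or countable family of rows $\phi^u\in\Omega$ that sum to the all-ones vector. The entry $\phi^u_s$ is the probability of sending signal $u$ in state $\theta_s$. After this signal, a user with prior $q\in\Delta^\circ$ has a posterior proportional to $\phi^u\odot q$. A *coarsening* of a scheme keeps finitely many signals and merges all the others into one.

A *population* is a Borel probability measure $\mu$ on $\Delta^\circ$. After a signal with row $\phi$, the TIS observes

$$F_\mu(\phi)=\int x(\phi\odot q)\,d\mu(q). \tag{4}$$

For $\mu=\sum_{k=1}^Kc^k\delta_{q^k}$ this is the model of [1, Section IV-A], in which each group routes its share of the traffic according to the equilibrium for its own posterior. We write $h_\mu(\phi)=\int h(\phi\odot q)\,d\mu(q)$ for the component of (4) on the fixed edge.

Let $\mathcal M$ be the set of all populations, with the weak topology. Let $\mathcal M_K$ consist of those supported on at most $K$ points. Let $\mathcal M_{K,\epsilon}$ consist of the members of $\mathcal M_K$ whose atoms satisfy $\min_sq_s\ge\epsilon$.

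**Definition II.1** *(Identifying schemes).* A scheme *separates* $\mu$ and $\mu'$ if $F_\mu(\phi)\ne F_{\mu'}(\phi)$ for one of its rows $\phi$. Given $\mathcal N\subseteq\mathcal M$, a scheme is *$\mu$-identifying in $\mathcal N$* if it separates $\mu$ from every other member of $\mathcal N$. It is *identifying on $\mathcal N$* if it separates every two members of $\mathcal N$.

The problem solved in [1] is that of finding a $\delta_q$-identifying scheme in $\mathcal M_1$. Some of our results use the following condition.

**Definition II.2** *(Regular costs).* The costs are *regular* if all of them are piecewise polynomial with finitely many pieces, or if all of them are continuously differentiable with positive derivative on $[0,1]$.

This includes affine costs and the standard quartic travel-time functions.

### A. Main idea and motivating example

The informative signals in [1] are each sent in only two states. For a population, no number of such signals is enough.

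**Example II.3** *(Two-state signals do not suffice).* Take any game with $m=3$. Let $\mu$ and $\mu'$ be uniform on, respectively,

$$\left\{\tfrac14(2,1,1),\ \tfrac14(1,2,1),\ \tfrac14(1,1,2)\right\},\qquad\left\{\tfrac15(1,2,2),\ \tfrac15(2,1,2),\ \tfrac15(2,2,1)\right\}.$$

Under both populations, every ratio $q_s/q_{s'}$ with $s\ne s'$ is uniform on $\{1/2,1,2\}$. Hence $F_\mu(\phi)=F_{\mu'}(\phi)$ whenever $\phi$ has at most two nonzero entries. •

We therefore use signals that can be sent in every state. In log-odds coordinates Bayes' rule is a translation, so $h_\mu$ is a convolution of $\mu$ with a kernel determined by the game. This kernel is not integrable, and it may be constant on large regions. We will show that taking one finite difference for each state gives a kernel that vanishes at infinity and still determines $\mu$.

## III. Inferring the population: General case

### A. Equilibrium flows in log-odds coordinates

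For a positive vector $\varphi$, let $\ell(\varphi)=(\log(\varphi_s/\varphi_1))_{s=2}^m\in\mathbb R^d$. We identify measures on $\Delta^\circ$ with their images under $\ell$.

Let $\mathcal F$ be the space of continuous functions $g:\Omega\to\mathbb R$ that are invariant under positive scaling. These functions are bounded. For $g\in\mathcal F$, the capital letter denotes the function $G(t)=g(1,\exp t_2,\dots,\exp t_m)$ on $\mathbb R^d$. In particular, $h\in\mathcal F$, and for a positive row $\phi$ with $u=\ell(\phi)$,

$$h_\mu(\phi)=\int H(u+t)\,d\mu(t). \tag{5}$$

We say that $H$ is *strictly differentiable* at $t$ if, for each $\eta>0$, the function $H-\langle\nabla H(t),\cdot\rangle$ is $\eta$-Lipschitz on some neighbourhood of $t$.

**Lemma III.1** *(Consequences of regularity).* If the costs are regular, then $h$ is Hölder continuous on $\Delta$ and $H$ is strictly differentiable almost everywhere. Moreover, $\nabla H$ is locally integrable and equals the distributional gradient of $H$.

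*Proof.* Suppose first that the costs are piecewise polynomial. By (2) and the Tarski–Seidenberg theorem, $h$ is semialgebraic. A continuous semialgebraic function on a compact set is Hölder continuous, by the Łojasiewicz inequality [14, Corollary 2.6.7].

By cell decomposition [15, Chapters 3 and 7], the function $y\mapsto h(1,y)$ is $C^1$ outside a closed null set. On each line parallel to an axis it is also piecewise monotone and $C^1$, with a uniformly bounded number of pieces. Both properties pass to $H$. The first gives strict differentiability almost everywhere. Since $H$ is bounded and continuous, the second makes it absolutely continuous on these lines, with uniformly bounded variation. Fubini's theorem and integration by parts give the last assertion.

Now suppose that all costs are $C^1$ with derivative at least $\kappa>0$. Let $\varphi,\xi\in\Delta$, $x=x(\varphi)$ and $y=x(\xi)$. Adding the two inequalities (2) gives

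$$\kappa\|x-y\|^2\le\sum_e\big(C_e^\xi(y_e)-C_e^\varphi(y_e)\big)(x_e-y_e).$$

Thus $h$ is Lipschitz on $\Delta$ and $H$ is locally Lipschitz. Only strict differentiability remains to be shown.

Extend each cost to a $C^1$ function on $\mathbb R$ that is affine outside $[0,1]$. For nonempty $S\subseteq\mathcal P$, let $x^S(\varphi)$ minimize (1) over the affine hull of the incidence vectors of $S$. Let $h^S$ be its component on the fixed edge. The implicit function theorem shows that $H^S$ is $C^1$. If $S$ is the support of a $\varphi$-WE, then its paths have equal costs, and so

$$h(\varphi)=h^S(\varphi). \tag{6}$$

The gradient of a locally Lipschitz function vanishes almost everywhere on its zero set. Hence, for almost every $t$, we have $\nabla H(t)=\nabla H^S(t)$ for all $S$ with $H^S(t)=H(t)$. Near such a point $t$, only these sets $S$ can occur in (6). So $\nabla H$ is essentially uniformly close to $\nabla H(t)$ on a small ball around $t$, which gives strict differentiability at $t$. ∎

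For $s\in[m]$ and $g\in\mathcal F$, let $(\tau_sg)(\varphi)$ be the value of $g$ at the vector obtained by doubling $\varphi_s$. These operators commute. Define

$$T=\prod_{s=1}^m(\tau_s-I).$$

In log-odds coordinates each $\tau_s$ is a translation. Hence $TG(u)=\int G(u+t)\,d\sigma(t)$ for a finitely supported signed measure $\sigma$ of total mass zero.

**Lemma III.2** *(Properties of the difference operator).* Let $g\in\mathcal F$. Then $Tg\in\mathcal F$, and $Tg(\varphi)=0$ whenever $\varphi$ has a zero entry. If $g$ is not constant, then neither is $Tg$. In particular, $\sigma\ne0$.

*Proof.* Each $\tau_s$ maps $\mathcal F$ to itself. If $\varphi_s=0$, then every function of the form $(\tau_s-I)g'$ vanishes at $\varphi$. This proves the first assertion.

For the second, it suffices to treat one factor. Suppose that $(\tau_s-I)g$ is constant. Evaluating at $\mathbf e_1$ shows that the constant is zero. For every positive $\varphi$ we then have $g(\varphi)=\lim_{n\to\infty}(\tau_s^ng)(\varphi)=g(\mathbf e_s)$. By continuity, $g$ is constant. ∎

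The next lemma underlies all our positive results. Its second case needs no regularity, because it uses only the values of $g$ at the vertices.

**Lemma III.3** *(Deconvolution).* Let $g\in\mathcal F$, and let $\nu$ be a finite signed measure on $\mathbb R^d$ with

$$\int TG(u+t)\,d\nu(t)=0\qquad\text{for all }u\in\mathbb R^d. \tag{7}$$

Then $\nu=0$ in each of the following cases:

- (a) $g$ is Hölder continuous on $\Delta$ and not constant;
- (b) $g(\mathbf e_1)\ne g(\mathbf e_2)$, and $\nu$ has an exponential moment.

Condition (7) holds whenever $\int G(u+t)\,d\nu(t)$ is independent of $u$.

*Proof.* The last statement holds because $T$ commutes with translations and annihilates constants.

(a) By Lemma III.2, the Hölder function $Tg$ vanishes on the boundary of $\Delta$. So there are $C,\alpha>0$ with $|Tg(\varphi)|\le C(\min_s\varphi_s)^\alpha$ on $\Delta$. Since $\min_s\varphi_s\le\exp(-\|\ell(\varphi)\|_\infty)$, the function $TG$ decays exponentially. It is nonzero by Lemma III.2. Its Fourier transform is therefore real analytic and nonzero on a dense set. By (7), the continuous function $\widehat\nu$ vanishes on a dense set, and hence $\nu=0$.

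(b) *Step 1: Reduction to a moment.* The measure $\nu'=\sigma*\nu$ has an exponential moment, and $\int G(u+t)\,d\nu'(t)=0$ for all $u$. Since $\widehat\sigma$ is nonzero on a dense set, it suffices to show that $\nu'=0$.

Suppose not. Because $\widehat{\nu'}$ is real analytic, some moment of $\nu'$ is nonzero. Let $r\ge0$ be the least order of such a moment. Then

$$P(\xi)=\frac1{r!}\int\langle\xi,t\rangle^r\,d\nu'(t)$$

is a nonzero homogeneous polynomial.

*Step 2: Passing to large scales.* For $\psi\in C_c^\infty(\mathbb R^d)$ and $R>0$, put $\psi_R(v)=R^r\int\psi(v-t/R)\,d\nu'(t)$. A change of variables gives

$$\int G(Rv)\psi_R(v)\,dv=R^r\int\psi(v)\int G(Rv+t)\,d\nu'(t)\,dv=0. \tag{8}$$

Expand $\psi(\cdot-t/R)$ to order $r$. By the integral form of Taylor's theorem, the remainder has $L^1$ norm at most $C_\psi(\|t\|/R)^{r+1}$. The terms of order below $r$ integrate to zero against $\nu'$. Hence $\psi_R\to(-1)^rP(\partial)\psi$ in $L^1$ as $R\to\infty$.

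Set $v_1=0$. For almost every $v$, one coordinate $v_s$ of $(v_1,\dots,v_m)$ is strictly largest. Continuity of $g$ then gives $G(Rv)\to G_\infty(v):=g(\mathbf e_s)$. Since $G$ is bounded, we may pass to the limit in (8). We obtain $P(\partial)G_\infty=0$ in the sense of distributions, and therefore

$$P(\partial)\,TG_\infty=0. \tag{9}$$

*Step 3: Computing $TG_\infty$.* For almost every $v$,

$$TG_\infty(v)=\sum_{A\subseteq[m]}(-1)^{m-|A|}g(\mathbf e_{s(A)}),$$

where $s(A)$ is the index of the largest coordinate after $\log2$ is added to the coordinates in $A$. Let $a$ and $b$ be the indices of the largest and smallest of $v_1,\dots,v_m$. Pair each set $A\not\ni b$ with $A\cup\{b\}$. If $A$ is nonempty, then $s(A\cup\{b\})=s(A)$, so the two terms cancel. The remaining pair gives

$$TG_\infty(v)=\begin{cases}(-1)^m\big(g(\mathbf e_a)-g(\mathbf e_b)\big),&v_a-v_b<\log2,\\0,&v_a-v_b>\log2.\end{cases}$$

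Thus $TG_\infty$ is bounded and has compact support. It is nonzero on a set of positive measure, as we see by taking $a=1$ and $b=2$. Its Fourier transform is consequently nonzero on a dense set. Now (9) forces $P=0$, a contradiction. ∎

### B. Existence of a universal signalling scheme

Consider the following rule. The TIS draws $m$ independent Poisson random variables of mean one, adds $1$ to the one indexed by the true state, and announces the resulting vector $n$. We call this scheme $\Phi^\star$. Its signals are the nonzero vectors $n$ of nonnegative integers, and its rows are

$$\phi^n=\frac{\exp(-m)}{n_1!\cdots n_m!}\;n .$$

After signal $n$, a user with prior $q$ has a posterior proportional to $n\odot q$. The following is our main result.

**Theorem III.4** *(One scheme identifies the population).* In every game satisfying (3), the scheme $\Phi^\star$ has the following properties.

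- (i) It is $\mu$-identifying in $\mathcal M$ for every population $\mu$ such that
$$\int(\min_sq_s)^{-\alpha}\,d\mu(q)<\infty\quad\text{for some }\alpha>0. \tag{10}$$
This includes every population with finitely many priors.
- (ii) If the costs are regular, it is identifying on all of $\mathcal M$.

*Proof.* Suppose that $\Phi^\star$ does not separate $\mu$ and $\mu'$. The functions $h_\mu$ and $h_{\mu'}$ are continuous and scale invariant, and they agree on integer vectors. So they agree on all of $\Omega$. By (5), condition (7) holds with $g=h$ and $\nu=\mu-\mu'$. Part (ii) now follows from Lemmas III.1 and III.3(a).

Under (10), $\mu$ has an exponential moment. Part (i) will follow from Lemma III.3(b) once we show that $\mu'$ has one as well.

*Step 1: Comparing characteristic functions.* Take $s,s'$ with $h(\mathbf e_s)\ne h(\mathbf e_{s'})$. Let $\lambda$ and $\lambda'$ be the laws of $\log(q_s/q_{s'})$ under $\mu$ and $\mu'$. The bounded function $k(t)=h(\mathbf e_{s'}+\exp(t)\mathbf e_s)$ has different limits at $\pm\infty$. The rows supported on $\{s,s'\}$ give

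$$\int k(u+t)\,d(\lambda-\lambda')(t)=0\qquad\text{for all }u\in\mathbb R.$$

If the convolution of a bounded function with a finite measure vanishes, then the Fourier transform of the function is supported in the zero set of the transform of the measure. This is [16, Theorem 9.3], applied after smoothing the measure with a Gaussian. So $\widehat k$ is supported in the symmetric set $Z=\{\widehat\lambda=\widehat{\lambda'}\}$.

Suppose that $Z$ misses $\{0<|\xi|<\eta\}$ for some $\eta>0$. Then the transform of $k(R\,\cdot)$ vanishes on $\{0<|\xi|<R\eta\}$. As $R\to\infty$, these functions converge boundedly to a nonconstant step function. The transform of that step function would be supported at the origin, which is possible only for a polynomial. Hence $Z$ contains positive numbers tending to zero.

*Step 2: Comparing moments.* We use a classical argument for characteristic functions (cf. [17]) to show by induction that

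$$\int t^{2r}\,d\lambda'\le\int t^{2r}\,d\lambda\qquad\text{for all }r\ge0. \tag{11}$$

The right side is finite by (10), and the case $r=0$ is trivial. If (11) holds for $r$, then $\chi(\xi)=\int\cos(\xi t)\,d(\lambda-\lambda')(t)$ is of class $C^{2r}$. By Step 1 and Rolle's theorem, $\chi^{(2r)}$ vanishes along a sequence $\xi_j\downarrow0$. By continuity it also vanishes at $0$. Therefore

$$\int t^{2r}\,\frac{1-\cos\xi_jt}{\xi_j^2}\,d\lambda'=\int t^{2r}\,\frac{1-\cos\xi_jt}{\xi_j^2}\,d\lambda\le\frac12\int t^{2r+2}\,d\lambda .$$

Fatou's lemma gives (11) for $r+1$.

*Step 3: Conclusion.* By (11) and (10), $\int\cosh(\alpha t)\,d\lambda'\le\int\cosh(\alpha t)\,d\lambda<\infty$. Every value $h(\mathbf e_s)$ differs from at least one of the distinct values $h(\mathbf e_1)$ and $h(\mathbf e_2)$. So each coordinate of $\ell(q)$ is a sum of at most two log-ratios of the kind just treated. By Hölder's inequality, $\mu'$ has an exponential moment. ∎

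**Remark III.5** *(The case of a common prior).* For $\mu=\delta_q$, a coarsening of $\Phi^\star$ with $m$ signals is already $\mu$-identifying in $\mathcal M_1$, without regularity. To see this, we use [1, Lemmas III.10 and III.11]: in a two-state game whose states have different equilibria, there is an open interval of beliefs each of which is determined by its equilibrium flow. For each $s\ge2$, choose $s'<s$ with $x(\mathbf e_{s'})\ne x(\mathbf e_s)$. Keep one signal of $\Phi^\star$ that is supported on $\{s,s'\}$ and moves $q$ into the corresponding interval. Its flow reveals $q_s/q_{s'}$. So for every game and every prior, a scheme as in [1, Proposition III.12] can be obtained by coarsening the same scheme $\Phi^\star$. •

For general continuous costs, some tail condition is needed.

**Example III.6** *(Condition (10) cannot be omitted).* Let $k$ be the distribution function of the density $p(t)=(1-\cos t)/(\pi t^2)$. Define an increasing homeomorphism $\psi$ of $[0,1]$ by $\psi(k(t))=1/(1+\exp(-t))$. Consider two states and two parallel links with

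$$C_1^{\theta_1}=1-\psi(1-x_1),\qquad C_1^{\theta_2}=C_1^{\theta_1}+2,\qquad C_2^{\theta_1}=C_2^{\theta_2}=1+\psi(x_2).$$

For $\varphi\in\Delta$ the equilibrium satisfies $\psi(x_2)=\varphi_2$. So on link 2 we have $H=k$.

The transform of $p$ is supported in $[-1,1]$, and that of $p(t)\cos3t$ is supported in $\{2\le|\xi|\le4\}$. Hence $p(t)(1\pm\cos3t)$ are two probability densities for the log-odds. Also, the function $u\mapsto\int k(u+t)p(t)\cos3t\,dt$ has derivative zero and tends to zero at $-\infty$. No scheme separates these two populations. •

## IV. Identification with finitely many signals

### A. Existence of a finite and robust scheme

A population of $K$ groups has $Km-1$ free parameters. Locally, one informative signal per parameter is enough.

**Theorem IV.1** *(Finite schemes for $K$ groups).* Let the costs be regular, and let $\mu$ be supported on exactly $K$ points.

- (i) Some coarsening of $\Phi^\star$ with $Km$ signals is identifying on a neighbourhood of $\mu$ in $\mathcal M_K$. On this neighbourhood, the priors and fractions are Lipschitz functions of the observed flows.
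- (ii) Some coarsening of $\Phi^\star$ is $\widetilde\mu$-identifying in the whole of $\mathcal M_K$, simultaneously for all $\widetilde\mu\in\mathcal M_K$ in a neighbourhood of $\mu$.

*Proof.* Let $\overline{\mathcal M}_K$ be the compact set of probability measures on the closed simplex $\Delta$ that are supported on at most $K$ points. Each member close to $\mu$ has exactly one atom near each atom of $\mu$. So a neighbourhood of $\mu$ is parametrized by $\vartheta=(c^1,\dots,c^K,t^1,\dots,t^K)$, where the fractions $c^k$ sum to one and $t^k=\ell(q^k)$. The parameter lies in an affine space of dimension $N=Km-1$. Let $\vartheta_0$ correspond to $\mu$, and put

$$\Psi(u,\vartheta)=\sum_{k=1}^Kc^kH(u+t^k).$$

*Step 1: Independent derivatives.* By Lemma III.1, for almost every $u$ the function $\Psi$ is strictly differentiable at $(u,\vartheta_0)$. For these $u$, let $\gamma(u)$ be its derivative with respect to $\vartheta$. We claim that the linear forms $\gamma(u)$ span a space of dimension $N$.

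If not, there are $a^k\in\mathbb R$ and $b^k\in\mathbb R^d$, not all zero, such that at $\vartheta_0$

$$\sum_k\Big(a^kH(u+t^k)+c^k\langle b^k,\nabla H(u+t^k)\rangle\Big)=0\qquad\text{for almost all }u.$$

Take $\rho\in C_c^\infty(\mathbb R^d)$ with integral one, such that the functions $\rho(\cdot-t^k)$ have disjoint supports. Multiply by $\rho(u-v)$ and integrate by parts, as Lemma III.1 permits. For every $v$ this gives

$$\int H(v+t)\sum_k\Big(a^k\rho(t-t^k)-c^k\langle b^k,\nabla\rho(t-t^k)\rangle\Big)\,dt=0.$$

By Lemma III.3, the sum inside the integral vanishes identically. Since the supports are disjoint, $a^k\rho=c^k\langle b^k,\nabla\rho\rangle$ for each $k$. Integrating gives $a^k=0$. Then $b^k=0$, because $\rho$ is nonzero and has compact support. This contradiction proves the claim.

*Step 2: Local identification.* Choose $u^1,\dots,u^N$ such that the linear map $\Gamma$ with rows $\gamma(u^i)$ is invertible. The points $\ell(n)$, with $n$ a positive integer vector, are dense in $\mathbb R^d$. By strict differentiability, we can therefore choose such vectors $n^i$, with $\ell(n^i)$ close to $u^i$, for which

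$$\vartheta\mapsto\big(\Psi(\ell(n^i),\vartheta)\big)_{i=1}^N-\Gamma(\vartheta-\vartheta_0)$$

has Lipschitz constant at most $1/(2\|\Gamma^{-1}\|)$ near $\vartheta_0$. The map from $\vartheta$ to these $N$ flows is then injective, with a Lipschitz inverse, on an open neighbourhood $O$ of $\mu$. Keeping the signals $n^1,\dots,n^N$ and merging the others proves (i).

*Step 3: Global identification.* For a positive row $\phi$, the map $\mu'\mapsto h_{\mu'}(\phi)$ is defined and continuous on $\overline{\mathcal M}_K$. We claim that each $\mu'\ne\mu$ in this set satisfies $h_{\mu'}(n)\ne h_\mu(n)$ for some positive integer vector $n$.

Otherwise, $h_{\mu'}=h_\mu$ on all positive rows. Apply $T$ to this identity in the row variable. By Lemma III.2, atoms on the boundary of $\Delta$ contribute nothing. So (7) holds for $g=h$ and $\nu=\mu-\mu'|_{\Delta^\circ}$. Lemma III.3 gives $\mu'|_{\Delta^\circ}=\mu$, and comparing total masses gives $\mu'=\mu$. This proves the claim.

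Since $\overline{\mathcal M}_K\setminus O$ is compact, there are $\eta>0$ and a finite set $U$ of positive integer vectors with

$$\max_{n\in U}|h_{\mu'}(n)-h_\mu(n)|\ge\eta\qquad\text{for all }\mu'\in\overline{\mathcal M}_K\setminus O.$$

Keep the signals in $U$ together with those of Step 2. Let $\widetilde\mu\in O$ satisfy $\max_{n\in U}|h_{\widetilde\mu}(n)-h_\mu(n)|<\eta$. The signals in $U$ separate $\widetilde\mu$ from every member of $\mathcal M_K$ outside $O$, and those of Step 2 separate it from the rest of $O$. ∎

**Remark IV.2** *(No adaptive search is needed).* The signals selected in Theorem IV.1 depend on $\mu$, but the TIS need not know which they are. Under $\Phi^\star$, each has positive probability in every state. So if the TIS knows $K$ and uses $\Phi^\star$ repeatedly, then almost surely, after finitely many rounds, only one member of $\mathcal M_K$ fits the observations. We do not bound this time. •

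### B. Designing one finite scheme for all populations

In this subsection the costs are affine, $C_e^{\theta_s}(x_e)=a_e^s+b_e^sx_e$ with $b_e^s>0$. Let $\mathbb F\subset\mathbb R$ be the countable field generated by their coefficients. We first describe $h$ near the segment from $\mathbf e_1$ to $\mathbf e_2$. When $m=2$, the variables $v_s$ and $\delta$ below are absent.

**Lemma IV.3** *(The first nonconstant piece).* There exist

- numbers $0=\beta_0<\beta_1<\dots<\beta_J\le\infty$, with $J\ge1$, the finite ones being algebraic over $\mathbb F$;
- positive integers $\omega_3,\dots,\omega_m$;
- functions $R_1,\dots,R_J\in\mathcal F$, rational over $\mathbb F$ and Lipschitz on $\Delta$, of which $R_1,\dots,R_{J-1}$ are constant and $R_J$ is not,

with the following property. For every $j\in[J]$ and all compact intervals $I\subset(\beta_{j-1},\beta_j)$ and $V\subset(0,\infty)$, there is $\delta_0>0$ such that $h=R_j$ on

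$$\{(1,y,\delta^{\omega_3}v_3,\dots,\delta^{\omega_m}v_m)\mid y\in I,\ v_3,\dots,v_m\in V,\ 0<\delta\le\delta_0\}. \tag{12}$$

*Proof.* The flow $x^S(\varphi)$ in the proof of Lemma III.1 minimizes a quadratic function over an affine space. The Hessian is linear in $\varphi$ and positive definite for all $\varphi\in\Omega$. By Cramer's rule, $h^S$ is rational over $\mathbb F$, with a denominator that is positive on $\Omega$. So $h^S$ belongs to $\mathcal F$ and is Lipschitz on $\Delta$. Call the distinct functions $h^S$ the *pieces*.

Write $\varphi=(1,y,z)$. Let $D(y,z)$ be the product of the numerators of the differences of distinct pieces, with $D=1$ if there is only one piece. This is a nonzero polynomial over $\mathbb F$. Where $D\ne0$, the pieces take distinct values. By (6) and continuity, $h$ therefore equals a single piece on any connected set on which $D\ne0$.

Write $D=\sum_\alpha D_\alpha(y)z^\alpha$, summing over the nonzero $D_\alpha$. Choose $\omega$ so that the numbers $\langle\omega,\alpha\rangle$ are distinct, and let $\alpha^*$ give the least of them. Let $\beta_1<\dots<\beta_{L-1}$ be the positive roots of $D_{\alpha^*}$, and put $\beta_L=\infty$. As $\delta\to0$,

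$$\delta^{-\langle\omega,\alpha^*\rangle}D(y,\delta^{\omega_3}v_3,\dots,\delta^{\omega_m}v_m)\to D_{\alpha^*}(y)\,v^{\alpha^*}$$

uniformly on compact sets. So for each $j\in[L]$ and small $\delta_0$, the polynomial $D$ has no zero on the connected set (12). Hence $h$ equals one piece $R_j$ there. This piece does not depend on $I$ and $V$, since any two choices are contained in a third.

Letting $\delta\to0$ shows that $h=R_j$ at $(1,y,0,\dots,0)$ for $\beta_{j-1}<y<\beta_j$. If all the $R_j$ were constant, continuity would give $h(\mathbf e_1)=h(\mathbf e_2)$. So we may take $J$ to be the first index for which $R_J$ is not constant. ∎

Given two populations, the idea is to move the most extreme prior at which they differ into the region of $R_J$. Apart from a few exceptional signals, the other such priors then lie in that region or in a constant one, and Lemma III.3 applies to $R_J$.

**Theorem IV.4** *(A finite scheme independent of the population).* Let the costs be affine, and let $0<w<\log(\beta_J/\beta_{J-1})$, where the upper limit may be infinite. For all $K\ge1$ and $0<\epsilon<1/m$, there is a scheme with at most

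$$2K(m+1)\left\lceil\frac{2\log(1/\epsilon)}{w}\right\rceil$$

signals that is identifying on $\mathcal M_{K,\epsilon}$.

*Proof. Step 1: Constructing the rows.* Choose $w'>w$ and $a$ with $[a,a+w']\subset(\log\beta_{J-1},\log\beta_J)$. Cover $[\log\epsilon,\log(1/\epsilon)]$ by $B=\lceil2\log(1/\epsilon)/w\rceil$ intervals of the form $[b,b+w]$. To each interval assign a block of $2K(m+1)-1$ rows

$$\phi^i=(1,y_i,\delta^{\omega_3}v_{i3},\dots,\delta^{\omega_m}v_{im}),\qquad a-b<\log y_i<a-b+w'-w,\quad v_{is}\in[1,2].$$

Choose all the numbers $y_i$ and $v_{is}$ to be algebraically independent over $\mathbb F$. Since $\mathbb F$ is countable, almost every choice has this property.

For $i\ne i'$ the ratio $y_i/y_{i'}$ is transcendental over $\mathbb F$. So there is $\eta>0$ such that

$$\big|\log(y_i/y_{i'})-\log(\beta_j/\beta_{j'})\big|\ge2\eta\qquad\text{for }i\ne i',\ 1\le j,j'<J. \tag{13}$$

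Let $Y$ be the set of $y\in[\epsilon\min_iy_i,\ \exp(a+w')]$ with $|\log(y/\beta_j)|\ge\eta$ for all $1\le j<J$. It is a finite union of compact intervals, each contained in some $(\beta_{j-1},\beta_j)$ with $j\le J$. Fix a rational $\delta>0$ small enough for Lemma IV.3 to apply to all these intervals, with $V=[\epsilon,2/\epsilon]$.

Finally, multiply the rows by a small common factor, which changes no posterior. Add one more row to make every column sum to one. The resulting scheme has at most $2K(m+1)B$ signals.

*Step 2: Selecting a block.* Suppose that the scheme fails to separate two distinct populations $\mu,\mu'\in\mathcal M_{K,\epsilon}$. The nonzero measure $\nu=\mu-\mu'$ has at most $2K$ atoms. For each prior $q$ put $\bar q=q/q_1$, whose entries lie in $[\epsilon,1/\epsilon]$.

Take a block whose interval contains the largest value of $\log\bar q_2$ among the atoms of $\nu$. For every row $i$ in this block, all atoms satisfy $y_i\bar q_2\le\exp(a+w')$, and at least one satisfies $y_i\bar q_2>\beta_{J-1}$.

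Say that an atom *spoils* row $i$ if $|\log(y_i\bar q_2/\beta_j)|<\eta$ for some $1\le j<J$. By (13), each atom spoils at most one row. So the block contains at least $r=2Km-1$ unspoiled rows.

*Step 3: One polynomial equation per row.* Let $\mathbb F'$ be the field generated over $\mathbb F$ by the fractions and the vectors $\bar q$ of $\mu$ and $\mu'$. Its transcendence degree over $\mathbb F$ is at most $2(Km-1)=r-1$.

For an unspoiled row $i$ of the block, every atom has $y_i\bar q_2\in Y$. Let $A_i$ be the nonempty set of atoms with $y_i\bar q_2>\beta_{J-1}$. By Lemma IV.3, the equation $h_\mu(\phi^i)=h_{\mu'}(\phi^i)$ says that

$$\kappa_i+\sum_{q\in A_i}\nu(\{q\})\,R_J(\phi\odot\bar q) \tag{14}$$

vanishes at $\phi=\phi^i$. Here $\kappa_i\in\mathbb F'$ is the contribution of the constant pieces.

Apply Lemma III.3(a) to $R_J$ and the nonzero measure $\nu|_{A_i}$. It shows that (14) is a nonconstant function of the positive vector $\phi$. This function is rational over $\mathbb F'$. Hence the $m-1$ numbers $y_i,v_{i3},\dots,v_{im}$ satisfy a nontrivial polynomial equation over $\mathbb F'$.

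*Step 4: Counting.* Adjoin to $\mathbb F'$ the numbers belonging to $r$ unspoiled rows. By Step 3, the resulting field has transcendence degree over $\mathbb F$ at most

$$(r-1)+r(m-2)=r(m-1)-1.$$

But it contains $r(m-1)$ numbers that are algebraically independent over $\mathbb F$. This is a contradiction. ∎

### C. Lower bounds and limits of identification

Consider two parallel links with the affine costs

$$C_1^{\theta_1}=x_1,\quad C_2^{\theta_1}=x_2+3,\qquad C_1^{\theta_s}=x_1+3,\quad C_2^{\theta_s}=x_2\quad(s\ge2). \tag{15}$$

For $\varphi\in\Delta$, the flow on link 1 is $3\varphi_1-1$ truncated to $[0,1]$. Lemma IV.3 holds with $J=2$, $\beta_1=1/2$ and $\beta_2=2$. So Theorem IV.4 applies with $w=1$, for every $m$.

**Proposition IV.5** *(Optimality of the signal counts).* Consider a scheme with $z$ signals in the game (15).

- (i) Let $\mu\in\mathcal M_K$ have exactly $K$ atoms, each with $q_s/q_1<1/(2(m-1))$ for all $s\ge2$. If the scheme is identifying on a neighbourhood of $\mu$ in $\mathcal M_K$, then $z\ge Km$.
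- (ii) If $\epsilon<1/m$ and the scheme is identifying on $\mathcal M_{K,\epsilon}$, then $z\ge(Km-1)\log_5\frac1{m\epsilon}$.

*Proof.* Put $o(\varphi)=(\varphi_2+\dots+\varphi_m)/\varphi_1\in[0,\infty]$. The flow is locally constant wherever $o(\varphi)\notin[1/2,2]$. Call a row $\phi$ *silent* at a population if $o(\phi\odot q)\notin[1/2,2]$ for every atom $q$.

Near a population with exactly $K$ atoms, each silent row gives a constant flow. Each other row gives one continuous real function of the $Km-1$ parameters. By invariance of domain, a scheme that is identifying near this population has at least $Km-1$ rows that are not silent.

(i) Since every column sums to one, some row satisfies $\sum_{s\ge2}\phi_s\le(m-1)\phi_1$. For this row, $o(\phi\odot q)<1/2$ at every atom of $\mu$. It is therefore silent, and $z\ge Km$.

(ii) For each integer $j\ge0$ with $5^{-j}>m\epsilon$, let $q^{(j)}$ be the prior proportional to $(1,5^{-j},\dots,5^{-j})$. All its entries exceed $\epsilon$. Apply the preceding count to a population with $K$ distinct atoms sufficiently close to $q^{(j)}$. It follows that at least $Km-1$ rows satisfy

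$$o(\phi\odot q^{(j)})=5^{-j}o(\phi)\in[1/2,2].$$

A row satisfies this for at most one $j$, and there are at least $\log_5(1/(m\epsilon))$ values of $j$. ∎

For $\epsilon\le m^{-2}$, the least number of signals needed to identify $\mathcal M_{K,\epsilon}$ in this game is thus $\Theta(Km\log(1/\epsilon))$, with absolute constants. Letting $\epsilon\to0$ shows that no finite scheme could replace $\Phi^\star$ in Theorem III.4, even for a common prior.

**Example IV.6** *(Theorem IV.4 fails for quadratic costs).* Take two states and two parallel links with

$$C_1^{\theta_1}=x_1^2,\quad C_2^{\theta_1}=x_2+1,\qquad C_1^{\theta_2}=\tfrac12(x_1+5),\quad C_2^{\theta_2}=\tfrac12x_2 .$$

Then $C_2^\varphi-C_1^\varphi=(3-x_2)(\varphi_1x_2-\varphi_2)$, so $x_2(\varphi)=\min\{\varphi_2/\varphi_1,1\}$. Fix $\epsilon<1/2$ and any finite scheme. On some interval of admissible odds $q_2/q_1$, the flow under every signal is affine in these odds. Two populations supported in that interval and having the same mean odds are not separated. So no finite scheme is identifying on $\mathcal M_{2,\epsilon}$. The same obstruction appears for piecewise linear neural networks in [11]. •

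**Remark IV.7** *(Role of the population model).* Our results concern the model (4), taken from [1]. If instead each group best responds to the total flow of all groups, then (3) does not guarantee identification. Take two links with costs $(x_1,\ x_2+\frac15)$ in state $\theta_1$ and $(x_1+\frac15,\ x_2)$ in state $\theta_2$. Let a group of size $\frac1{10}$ give $\theta_1$ a higher prior probability than the remaining users do. If the posterior of the majority on $\theta_1$ is $p$, there is an equilibrium with $x_1=(2+p)/5$ and the whole minority on link 1. This flow does not depend on the prior of the minority. •

## V. Conclusions

The condition under which [1] infers one common prior is enough to infer any finite number of priors together with their fractions. One scheme does this in every game, using the flow on a single edge. For regular costs it recovers an arbitrary distribution of priors. We have also found the exact worst-case number $Km$ of signals for local identification of $K$ groups, and, for affine costs, the order $Km\log(1/\epsilon)$ needed to identify all such populations at once.

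Three questions remain. Theorem IV.1(ii) gives no explicit count, and we do not know whether $O(Km)$ signals always suffice for global identification of a given population. For $K\ge2$, we do not know whether finitely many signals suffice when the costs are merely continuous and strictly increasing. Finally, as in [1], flows are observed exactly. The Lipschitz bound in Theorem IV.1(i) is only local, and the number of rounds needed with noisy observations is open.
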